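\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\title{Inference on Optimal Welfare without a Margin Condition:\\ The Exact Rate over All Experimental Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how short an honest confidence interval for optimal welfare can be when the experimenter chooses whom to enroll. With $K$ treatments, $n$ outcomes, and no margin, smoothness or first-stage condition, the answer is of order $\sqrt{K\log(n/K)/n}$. We also find the exact order under every margin condition. If $M(t)$ bounds the probability of a nonzero treatment gap below $t$, some design delivers root-$n$ inference if and only if $\sum_j\sqrt{M(2^{-j})/j}<\infty$. In that case, spending an arbitrarily small share of the sample on repeated covariate values makes debiased machine learning exactly unbiased and uniformly asymptotically normal for every first stage. A first stage that is merely consistent brings the variance arbitrarily close to the oracle variance. Without a margin condition, neither H\"older smoothness nor an accurate first stage removes the logarithm. For smooth regressions, a large sampling frame can replace exact repetition.
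\end{abstract}

\section{Introduction}

This paper asks how accurately any experiment can measure the average outcome under the best treatment rule. Let $\gamma_k(z)$ be the mean outcome of treatment $k$ at covariate value $z$. The target is
\[
\theta=\E\Big[\max_{k\le K}\gamma_k(Z)\Big].
\]
With two treatments and $\tau=\gamma_1-\gamma_2$, the difference $\theta-\E\gamma_2(Z)$ is the welfare gain $\E[\tau(Z)\one\{\tau(Z)>0\}]$, in which a nuisance function sits inside an indicator.

Root-$n$ inference by debiased machine learning (DML; \citealp{DML}) and related methods usually rests on two restrictions. One limits the mass of small nonzero treatment effects. The other requires the first stage to converge faster than $n^{-1/4}$ \citep{LvdL,CCG,WCAS}. \citet{Park} removes the first restriction by smoothing the indicator and applying the bias-aware method of \citet{AK}. The resulting interval is as long as the first-stage error, and a bound on that error must be supplied. Sharper bias bounds and a data-driven calibration are left open there.

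We show that both difficulties come from enrolling units at random. If the experimenter may return to a covariate value, the bias can be estimated instead of bounded. Let $M(t)$ bound the probability that the best treatment beats some other treatment by an amount in $(0,t]$. Exact ties are unrestricted. Theorem~\ref{thm:main} shows that the shortest honest interval, over all sequential designs with $n$ outcomes, has length of order
\begin{equation}\label{eq:rate}
\sqrt{\frac Kn}\ \sum_{j=1}^{\lceil\log_4(n/K)\rceil}\sqrt{\frac{M(2^{-j})}{j}},
\end{equation}
with constants that depend only on the confidence level. This gives a necessary and sufficient margin condition for root-$n$ inference. It is logarithmic, whereas the usual conditions are polynomial. Under it, Theorem~\ref{thm:dml} removes all first-stage rate requirements from DML at an arbitrarily small cost in sample size and variance. Theorem~\ref{thm:frame} covers H\"older regressions when each person is treated once and is selected from a list of $N$ candidates. The nonparametric term in the rate then depends on $N$ rather than $n$. For large $N$ the exact rate is $\sqrt{\log n/n}$, whatever the smoothness and the dimension.

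Non-smooth functionals are known to be hard under passive sampling. \citet{HP} rule out locally unbiased estimation. \citet{LNS} and \citet{CL} show that an $L_1$ norm is only logarithmically easier to estimate than the underlying function, and \citet{KCBK} obtain a logarithmic rate for the optimal value with many weak effects. We use the moment-matching method of this literature for the term in $N$. \citet{BBG} observed that choosing where to collect labels makes the best error in a Lipschitz class cheap to estimate.

Our estimator builds on multilevel Monte Carlo \citep{Giles} and randomized truncation \citep{McLeish,RG}. \citet{GG} apply the multilevel method to an expected maximum of conditional means under a condition that limits near ties. Without such a condition, a routine combination with the best-arm algorithm of \citet{EMM} leads to the order $\sqrt{K/n}\,\log(n/K)$. The closest work we know is the preprint \citet{Curv}, of which we have seen only excerpts. It treats convex functions of one conditional mean. It uses sequential estimators that pay for high confidence only on a relevant region, as our Lemma~\ref{lem:test} does, and it works with sums of squared curvature across scales. For a single kink such a sum is one logarithm, so we do not claim the case $K=2$, $M\equiv1$ of \eqref{eq:rate} as new. Our contributions are the exact dependence on $K$ and $M$, the lower bound for smooth regressions, and the consequences for DML and for sampling frames.

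Two arguments drive the results. The upper bound uses a tournament in which an incumbent treatment faces challengers in random order. Such tournaments appear in \citet{FHOPR} and \citet{AW}, where the aim is to find one good arm. We need to control the incumbent's movement over all accuracy levels at once. The lower bound gives the experimenter extra information that separates the scales of a multiscale prior, and shows that each outcome is informative about essentially one scale. Decomposing information unit by unit in adaptive experiments is also central to \citet{LV}.

Section~\ref{sec:model} describes the model and the designs. Section~\ref{sec:est} gives the estimator and the results, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Non-differentiable Effects and Experimental Designs}\label{sec:model}

There are $K\ge2$ treatments. A population $P$ consists of a distribution for $Z\in[0,1]^d$ and an outcome distribution for each pair $(z,k)$. The dimension $d$ and the distribution of $Z$ are arbitrary.

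\begin{assumption}\label{as:mom}
For all $(z,k)$, the outcome has mean $\gamma_k(z)\in[-1,1]$ and variance $\sigma_k^2(z)\le1$.
\end{assumption}

Write $\gamma^*=\max_k\gamma_k$. The smallest nonzero gap is
\[
\Delta(z)=\min\{\gamma^*(z)-\gamma_k(z):\gamma_k(z)<\gamma^*(z)\},
\]
with $\Delta(z)=\infty$ if all treatments tie. A \emph{margin function} is a nondecreasing map $M:(0,\infty)\to[0,1]$ with $M(1/16)=1$. The normalization means that only small gaps are restricted.

\begin{assumption}\label{as:margin}
$\Pr(\Delta(Z)\le t)\le M(t)$ for all $t>0$.
\end{assumption}

Let $\mathcal P(M)$ contain the populations that satisfy both assumptions. The choice $M\equiv1$ imposes no margin condition. A bound of order $t^\kappa$ is the usual soft margin condition.

A \emph{design} may draw covariate values from the population at no cost. At each step it selects a pair $(z,k)$, using the past data and possibly randomization, and observes a fresh outcome from the distribution at $(z,k)$. An ordinary randomized trial draws a new $z$ at every step. Returning to $z$ means enrolling another person with those covariates. This is possible with finely stratified administrative lists, with many sites, or with a simulator. Section~\ref{sec:frame} relaxes exact repetition. Our procedure visits only covariate values that it has drawn. Our lower bounds allow any $z$ and a known covariate distribution.

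Fix $\alpha\in(0,1/2)$. Let $\ell_n(\mathcal P)$ be the infimum of all $\ell$ for which some design with at most $n$ outcomes and some estimator satisfy
\[
\inf_{P\in\mathcal P}\Pr\nolimits_P\big(\theta\in[\hat\theta\pm\ell]\big)\ge1-\alpha .
\]
We write $c,C$ for positive constants. They are absolute in Lemma~\ref{lem:test} and in Propositions~\ref{prop:upper} and~\ref{prop:info}.

\section{Estimation and Inference}\label{sec:est}

Let $\hat\delta:[0,1]^d\to\{1,\dots,K\}$ be any rule obtained from separate data. We condition on it throughout. Then
\begin{equation}\label{eq:decomp}
\theta=\E\big[\gamma_{\hat\delta(Z)}(Z)\big]+\E\big[\gamma^*(Z)-\gamma_{\hat\delta(Z)}(Z)\big].
\end{equation}
The usual orthogonal score estimates the first term. The second term is the regret of $\hat\delta$, and it is the source of bias. We estimate it by auditing $\hat\delta$ at randomly drawn covariate values.

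\subsection{Estimators}

\paragraph{A comparison.}
Fix $z$, an incumbent treatment and a challenger. A \emph{difference} is a fresh outcome under the challenger minus a fresh outcome under the incumbent. Let $g$ be its mean. Given a resolution $s\in(0,1]$ and a confidence parameter $\Lambda\ge1$, put $n_l=\lceil2^{11}4^ls^{-2}\rceil$ and $x_l=2^{-l-2}s$.
\begin{enumerate}
\item For $l=0,\dots,\lceil\log_4\Lambda\rceil$, average $n_l$ new differences. If the average is below $s/2+x_l$, reject the challenger and stop.
\item Form $2\lceil\Lambda\rceil+1$ averages of $n_0$ new differences each. Accept the challenger if their median exceeds $3s/8$, and reject it otherwise.
\end{enumerate}

\begin{lem}\label{lem:test}
Under Assumption~\ref{as:mom}, the comparison has the following properties.
\begin{enumerate}
\item[(a)] If $g\le s/4$, it accepts with probability at most $e^{-\Lambda}$.
\item[(b)] If $g\ge s$, it rejects with probability at most $(s/g)^2/4$.
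\item[(c)] For every $g$, it uses at most $Cs^{-2}\{1+\Lambda\Pr(\mathrm{accept})\}$ outcomes in expectation.
\end{enumerate}
\end{lem}

\paragraph{An audit.}
Fix $\lambda\ge20$. Start with the incumbent $a_0=\hat\delta(z)$, and draw a uniform random permutation $\varpi$ of the treatments. In round $j=1,2,\dots$, go through the positions $k=1,\dots,K$. Compare $\varpi(k)$ with the current incumbent, using
\[
s_{jk}=2^{-j}(k/K)^{1/4},\qquad \Lambda_j=\lambda(j+\log K).
\]
An accepted challenger becomes the incumbent at once. Let $a_j$ be the incumbent after round $j$, and let $G_j=\gamma_{a_j}(z)-\gamma_{a_{j-1}}(z)$. If $a_j=a_{j-1}$, set $\hat G_j=0$. Otherwise let $\hat G_j$ be the average of $K4^j$ new differences between $a_j$ and $a_{j-1}$. Let $T_j$ count all outcomes used in round $j$.

\paragraph{Random stopping.}
For $b\ge0$ and $2^b\le j<2^{b+1}$, define
\[
m_b=\min\big\{1,\,M(2^{-2^{b-1}})+2^{-2^b}\big\},\qquad \pi_j=4^{-j}\sqrt{m_b/2^b}.
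\]
Choose a maximal depth $\bar J\le\infty$. Independently draw $L\le\bar J$ with $\Pr(L\ge j)=\pi_j$ for $1\le j\le\bar J$. Run only the first $L$ rounds, and report
\begin{equation}\label{eq:R}
R=\sum_{j=1}^{L}\hat G_j/\pi_j .
\end{equation}
For finite $\bar J$ the sum telescopes in expectation, so that $\E[R\mid z]=\E\gamma_{a_{\bar J}}(z)-\gamma_{a_0}(z)$.

\subsection{Theoretical Results}

The first proposition bounds the bias, the cost and the second moment of the rounds.

\begin{prop}\label{prop:upper}
Let Assumption~\ref{as:mom} hold. Fix $z$ and put $\chi=\one\{\gamma_{a_0}(z)<\gamma^*(z)\}$. For every integer $J\ge1$,
\begin{align}
0\le\gamma^*(z)-\E\gamma_{a_J}(z)&\le2^{1-J},\label{eq:bias}\\
\sum_{J\le j<2J}4^{-j}\,\E T_j&\le C\lambda KJ,\label{eq:cost}\\
\sum_{J\le j<2J}4^{j}\,\E\hat G_j^2&\le C(\chi+e^{-\lambda})\min\{1,4^{-J}\Delta(z)^{-2}\}+Ce^{-\lambda J/6}.\label{eq:var}
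\end{align}
\end{prop}

\begin{rem}
The right side of \eqref{eq:var} does not grow with $J$ or $K$. Selecting the best-looking treatment afresh in each round would cause constant switching at ties. Here a treatment is, with high probability, accepted at most once in the block. Position $k$ is accepted with probability $O(1/k)$. The factor $(k/K)^{1/4}$ makes the frequent early switches small, which avoids a factor $\log K$.
\end{rem}

The second proposition limits what any design can learn. Consider a finite forest whose root-to-leaf paths have levels $1,\dots,H$. Let $0<s_{j+1}\le s_j/4$ and $s_1\le1$. Each node $Q$ carries an independent symmetric variable $\zeta_Q\in\{-1,0,1\}$. At level $j$ it is nonzero with probability $r_j$ under prior 0 and $r_j+u_j$ under prior 1, where $0\le u_j\le r_j\le1/4$. A \emph{query} selects a path $Q_1,\dots,Q_H$ and numbers $\varphi_j\in[0,1]$. It returns $\sum_j\varphi_js_j\zeta_{Q_j}$ plus fresh $N(0,1)$ noise.

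\begin{prop}\label{prop:info}
For any randomized adaptive scheme with at most $n$ queries, the laws of the data under the two priors satisfy
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le Cn\max_{j\le H}\frac{s_j^2u_j^2}{r_j},\qquad\text{with }0/0=0 .
\]
\end{prop}

The bound involves a maximum over scales, whereas the contributions of the scales to welfare add up. The two propositions give matching bounds.

\begin{thm}\label{thm:main}
For $n\ge2K$, let $J_n=\lceil\log_4(n/K)\rceil$ and $\Gamma_n=\sum_{j=1}^{J_n}\sqrt{M(2^{-j})/j}$. There are $c,C>0$, depending only on $\alpha$, such that for all $d$, $K$, $n\ge2K$ and margin functions $M$,
\[
c\,\Gamma_n\sqrt{K/n}\ \le\ \ell_n(\mathcal P(M))\ \le\ C\,\Gamma_n\sqrt{K/n}.
\]
The upper bound is attained, for any $\hat\delta$, by averaging over random covariate values the sum of $R$ and one outcome under $\hat\delta$.
\end{thm}

\begin{cor}
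Without a margin condition, $\ell_n\asymp\sqrt{K\log(n/K)/n}$. For fixed $K$, we have $\ell_n(\mathcal P(M))=O(n^{-1/2})$ if and only if
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\sqrt{M(2^{-j})/j}<\infty .
\end{equation}
If $M(t)=\log(1/t)^{-\kappa}$ near zero, then $\sqrt n\,\ell_n$ has order $(\log n)^{(1-\kappa)/2}$ for $0\le\kappa<1$, order $\log\log n$ for $\kappa=1$, and order one for $\kappa>1$.
\end{cor}

Under \eqref{eq:sum}, audits can be attached to an ordinary trial. Suppose that $(Y_i,D_i,Z_i)$, $i\le n$, are i.i.d.\ observations from a trial with known assignment probabilities $e_k(z)$. Let $\hat\gamma_1,\dots,\hat\gamma_K$ be any first-stage estimates with values in $[-1,1]$, computed from separate data. Take $\hat\delta\in\arg\max_k\hat\gamma_k$ and define
\[
\psi_i=\hat\gamma_{\hat\delta(Z_i)}(Z_i)+\frac{\one\{D_i=\hat\delta(Z_i)\}}{e_{D_i}(Z_i)}\{Y_i-\hat\gamma_{D_i}(Z_i)\}.
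\]
For a fixed $\varrho>0$, audit $m=\lfloor\varrho n\rfloor$ new covariate values with $\bar J=\infty$. Set
\[
\hat\theta=\frac1n\sum_{i=1}^n\psi_i+\frac1m\sum_{i=1}^mR_i,\qquad
\mathrm{se}^2=\frac{\hat V_\psi}{n}+\frac{\hat V_R}{m},
\]
where $\hat V_\psi$ and $\hat V_R$ are the sample variances.

\begin{assumption}\label{as:clt}
For a fixed $c_0>0$, we have $e_k(z)\ge c_0$ and $\sigma_k^2(z)\ge c_0$, and every outcome distribution has third absolute moment at most $1/c_0$.
\end{assumption}

\begin{thm}\label{thm:dml}
Fix $K$ and a margin function satisfying \eqref{eq:sum}. Let Assumptions~\ref{as:mom}--\ref{as:clt} hold.
\begin{enumerate}
\item[(a)] For fixed $\lambda$ and $\varrho$, we have $\E\hat\theta=\theta$, $\mathrm{se}=O_p(n^{-1/2})$ and $(\hat\theta-\theta)/\mathrm{se}\to_dN(0,1)$. This holds uniformly over populations and over all first stages.
\item[(b)] For every $\varepsilon>0$ there are $\lambda$ and $\varrho$, depending only on $(\varepsilon,K,M)$, such that the audits use at most $\varepsilon n$ outcomes in expectation and the following holds. At any fixed $P$, if $\max_k\|\hat\gamma_k-\gamma_k\|_{L_2(P)}\to_p0$, then
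\[
n\,\mathrm{se}^2\le\Var(\psi_1)+\varepsilon+o_p(1).
\]
If the optimal treatment $\delta^*(Z)$ is also almost surely unique, then $\Var(\psi_1)$ converges in probability to
\[
V=\Var(\gamma^*(Z))+\E\big[\sigma^2_{\delta^*(Z)}(Z)/e_{\delta^*(Z)}(Z)\big].
\]
\end{enumerate}
\end{thm}

\begin{rem}
The quantity $V$ is the variance of the orthogonal score when the optimal rule and the regressions are known. The interval $\hat\theta\pm z_{1-\alpha/2}\,\mathrm{se}$ needs no error radius. A poor first stage can lengthen it, but does not affect its asymptotic coverage or its rate.
\end{rem}

\subsection{Alternative Sampling Scheme}\label{sec:frame}

Now suppose that covariate values cannot be repeated. The experimenter sees the i.i.d.\ covariates of $N\ge n$ candidates, enrolls at most $n$ of them sequentially, and treats each once. Let $\mathcal H(\beta)$ contain the populations satisfying Assumption~\ref{as:mom} for which $Z$ is uniform on $[0,1]^d$ and each $\gamma_k$ has H\"older-$\beta$ norm at most one. No margin condition is imposed. Define $\ell_{n,N}$ like $\ell_n(\mathcal H(\beta))$, using only these designs.

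\begin{thm}\label{thm:frame}
Fix $\beta>0$, $d$, $K$ and $\eta>0$. There are $c,C,n_*$ such that, for all $N\ge n\ge n_*$,
\begin{equation}\label{eq:smooth}
c\sqrt{\frac{\log n}n}\le\ell_n(\mathcal H(\beta))\le C\sqrt{\frac{\log n}n},
\end{equation}
and
\begin{equation}\label{eq:frame}
c\left\{\sqrt{\frac{\log n}n}+N^{-\frac\beta{2\beta+d}-\eta}\right\}\le\ell_{n,N}\le C\left\{\sqrt{\frac{\log n}n}+\Big(\frac{\log N}N\Big)^{\frac\beta{2\beta+d}}\right\}.
\end{equation}
In particular, $\ell_{n,N}\asymp\sqrt{\log n/n}$ whenever $N\ge n^{1+d/(2\beta)}$.
\end{thm}

The case $N=n$ contains the ordinary trial. There no method improves on the first-stage rate $n^{-\beta/(2\beta+d)}$ by a power of $n$, which supports the order obtained by \citet{Park}. With a longer list, enrolling roughly $N^{2\beta/(2\beta+d)}$ people attains the same exponent as enrolling all $N$.

\begin{rem}
The proof of \eqref{eq:smooth} uses regressions bounded by $n^{-b/(2b+d)}$, where $b$ may be any large integer. So the lower bound persists when a first stage with known uniform error $n^{-d_\gamma}$ is supplied, for any $d_\gamma<1/2$. The zero function is such a first stage for these regressions.
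\end{rem}

\begin{rem}
Theorems~\ref{thm:main} and~\ref{thm:frame} also hold for the welfare gain $\theta-\E\gamma_K(Z)$. For the upper bounds, subtract one outcome under treatment $K$ at each audited value. Under every prior in the lower bounds, $\E\gamma_K(Z)$ is negligible relative to the separation in $\theta$.
\end{rem}

\section{Conclusion}\label{sec:conc}

When the experimenter controls enrollment, the absence of a margin condition costs a factor of order $\sqrt{\log(n/K)}$, and condition \eqref{eq:sum} says exactly when root-$n$ inference returns. Neither statement involves a first-stage rate.

The method does not apply to an i.i.d.\ sample that has already been collected. It also needs outcomes that arrive quickly enough for sequential decisions. We chose the numerical constants to keep the proofs short, and have not studied finite-sample performance. The exact rates with a fixed number of enrollment waves, and for dynamic treatment rules, are natural next questions.

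\appendix
\section{Proofs of Results}

\subsection{Lemma \ref{lem:test}}

\begin{proof}
A difference has variance at most 2. By Chebyshev's inequality, an average of $n_l$ differences is at distance $y$ or more from $g$ with probability at most
\begin{equation}\label{eq:cheb}
2^{-10}4^{-l}(s/y)^2 .
\end{equation}

(a) Each of the $r=2\lceil\Lambda\rceil+1$ final averages is at distance $s/8$ or more from $g$ with probability at most $1/16$. Their median is therefore that far from $g$ with probability at most $2^r16^{-r/2}\le\min\{e^{-\Lambda},1/8\}$. Acceptance with $g\le s/4$ requires this event.

(b) If $g\ge s$, every threshold is at most $g-g/4$. By \eqref{eq:cheb}, step 1 rejects with probability at most $(s/g)^2/48$. Step 2 rejects only if half of its averages are at distance $g/4$ or more from $g$. By Markov's inequality this has probability at most $(s/g)^2/32$.

(c) Regard step 2 as stage $\lceil\log_4\Lambda\rceil+1$. Every stage $l$ then costs at most $C4^ls^{-2}$, and all stages together cost at most $C\Lambda s^{-2}$. Let $l^*\in\{0,1,\dots,\infty\}$ be the first $l$ with $g>s/2+x_l/2$. By \eqref{eq:cheb}, a stage $l<l^*$ of step 1 is passed with probability at most $1/16$. A stage $l\le l^*+1$ is thus reached with probability at most $16^{1-l}$. These stages cost at most $Cs^{-2}$ in expectation.

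A stage $l\ge l^*+2$ of step 1 rejects only after a deviation of at least $x_{l^*}/4$, which has probability at most $4^{l^*-l-1}$. If $l^*<\infty$ then $g>s/2$, so step 2 rejects with probability at most $1/8$. Hence, if stage $l^*+2$ exists and is reached, acceptance has conditional probability at least $1/2$. That stage is therefore reached with probability at most $2\Pr(\mathrm{accept})$, which proves (c).
\end{proof}

\subsection{Proposition \ref{prop:upper}}

\begin{proof}
We suppress $z$. Lemma~\ref{lem:test} applies to each comparison conditionally on $\varpi$ and the past. Call an acceptance \emph{false} if $g\le s/4$.

\emph{Bias.} Round $J$ contains a false acceptance with probability at most $Ke^{-\Lambda_J}\le2^{-J-1}$, and the regret is always at most 2. Fix an optimal treatment, and let $g\ge0$ be its advantage over the incumbent when it challenges in round $J$. Without false acceptances, $\gamma^*-\gamma_{a_J}\le g\one\{\text{it is rejected}\}$. The conditional mean of this bound is at most the resolution $s\le2^{-J}$. This is trivial for $g<s$ and follows from Lemma~\ref{lem:test}(b) for $g\ge s$. This proves \eqref{eq:bias}.

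\emph{A good event.} Put $J_0=\max\{1,J-2\}\ge J/3$, and call rounds $J_0,\dots,2J-1$ the \emph{window}. Let $\mathcal G$ be the event that the window has no false acceptance. Since $\lambda\ge20$,
\begin{equation}\label{eq:good}
\Pr(\mathcal G^c)\le K\sum_{i\ge J_0}e^{-\Lambda_i}\le2K^{-1}16^{-J}e^{-\lambda J/6}.
\end{equation}
On $\mathcal G$ every acceptance in the window strictly raises the incumbent's mean. So each position is accepted at most once there.

Let $\mathcal F$ be the event that the incumbent is suboptimal when the window starts. On $\mathcal G\cap\mathcal F^c$ the window has no acceptance. If $\chi=0$, then $\mathcal F$ requires an earlier false acceptance. Thus $\Pr(\mathcal F\mid\varpi)\le\chi+2e^{-\lambda}$.

\emph{Missed opportunities.} Fix a position $k$. A comparison in the window is an \emph{opportunity} if three conditions hold: its challenger has mean at least $\gamma_{\varpi(k)}$; it has $g\ge s$; and every incumbent so far in the window has had mean below $\gamma_{\varpi(k)}$. Give it the weight $2(g/s)^2\ge2$. Let $\Pi_k$ be the product of the weights of the rejected opportunities, with empty product one.

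An accepted opportunity is the last one. By Lemma~\ref{lem:test}(b), the weight of an opportunity times its rejection indicator has conditional mean at most $1/2$. The product of the first $r$ weights, on the event that $r$ opportunities occur and are all rejected, therefore has mean at most $2^{-r}$. Summing over $r\ge0$ gives
\begin{equation}\label{eq:Pi}
\E[\Pi_k\mid\varpi,\text{ history before the window}]\le2 .
\end{equation}
Let $\rho_k$ count the positions $k'\le k/256$ with $\gamma_{\varpi(k')}\ge\gamma_{\varpi(k)}$. Breaking ties in a fixed order can only lower this count, and makes it uniform on $\{0,\dots,\lfloor k/256\rfloor\}$. Hence
\begin{equation}\label{eq:rank}
\E\,2^{-\rho_k}\le512/k .
\end{equation}

Let $A_{jk}$ indicate that position $k$ is accepted in round $j$, and put $X_{jk}=(\gamma_{\varpi(k)}-\gamma_{a_{j-1}})/s_{jk}$. Suppose that $\mathcal G$ holds and $A_{jk}=1$, where $J\le j<2J$. All earlier incumbents in the window then had mean below $\gamma_{\varpi(k)}-s_{jk}/4$. All earlier challengers in the window with mean at least $\gamma_{\varpi(k)}$ were therefore rejected. We find rejected opportunities in three different rounds, the last two when $J\ge3$.
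\begin{itemize}
\item In round $j$, the $\rho_k$ positions above have resolution at most $s_{jk}/4$. Each is a rejected opportunity.
\item In round $j-1$, position $k$ had $g/s\ge X_{jk}/2$. It is a rejected opportunity if $X_{jk}\ge2$.
\item In round $j-2$, an optimal treatment had $g/s\ge2^{J-2}\Delta$. It is a rejected opportunity if $2^{J-2}\Delta\ge1$.
\end{itemize}
At most one $j$ has $A_{jk}=1$, and $X_{jk}>0$ for that $j$. With sums over $J\le j<2J$, we conclude that on $\mathcal G$
\begin{align}
\sum_jA_{jk}&\le\Pi_k2^{-\rho_k}&&(J\ge1),\label{eq:A}\\
\sum_jA_{jk}\max\{1,X_{jk}^2\}&\le64\,\one_{\mathcal F}\,\Pi_k2^{-\rho_k}\min\{1,4^{-J}\Delta^{-2}\}&&(J\ge3).\label{eq:AX}
\end{align}

\emph{Cost.} By \eqref{eq:good}--\eqref{eq:A}, $\sum_j\E A_{jk}\le C/k$. Lemma~\ref{lem:test}(c) gives
\[
4^{-j}\E T_j\le2K+C\sum_{k=1}^K(K/k)^{1/2}(1+\Lambda_j\E A_{jk}).
\]
The sum over $j$ is at most $CKJ+C\lambda(J+\log K)\sqrt K\le C\lambda KJ$. This is \eqref{eq:cost}.

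\emph{Second moment.} Given the tournament, $\hat G_j$ has second moment at most
\[
G_j^2+2\cdot4^{-j}K^{-1}\one\{a_j\ne a_{j-1}\}\le5 .
\]
By \eqref{eq:good}, the event $\mathcal G^c$ contributes at most $Ce^{-\lambda J/6}$ to \eqref{eq:var}. If $k$ is the last position accepted in round $j$, then $G_j=s_{jk}X_{jk}$. So for $J\ge3$ the contribution of $\mathcal G$ is at most
\[
\E\Big[\one_{\mathcal G}\sum_{k}\sum_jA_{jk}\big\{(k/K)^{1/2}X_{jk}^2+2/K\big\}\Big]
\le C(\chi+e^{-\lambda})\min\{1,4^{-J}\Delta^{-2}\}\sum_{k=1}^K\frac{(k/K)^{1/2}}k,
\]
by \eqref{eq:Pi}, \eqref{eq:rank} and \eqref{eq:AX}. The last sum is at most 2.

Finally let $J\le2$, so that $J_0=1$. If $\chi=0$, the event $\mathcal G$ contributes nothing. If $\chi=1$, then $\Delta\le2$, so the right side of \eqref{eq:var} is bounded below, while the left side is bounded above.
\end{proof}

\subsection{Proposition \ref{prop:info}}

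\begin{proof}
\emph{A more informative experiment.} Give each node an independent standard Brownian motion $W_Q$, the process $B_Q(t)=\zeta_Qt+W_Q(t)$, and a clock $v_Q$ that starts at zero. Whenever a query ends with $v_Q\ge1$, we \emph{disclose} $\zeta_Q$.

Given a query, let $i$ be the first level on its path whose node is undisclosed, with $i=H+1$ if there is none. For $j\ge i$ put $\nu_j=2^{-(j-i+1)}$. Advance the clock of $Q_j$ by $s_j^2/\nu_j$, and show the increment $I_j$ of $B_{Q_j}$. Given $\zeta$ and the past, the variables $\nu_jI_j/s_j$ are independent $N(s_j\zeta_{Q_j},\nu_j)$. Since $\sum_{j\ge i}\nu_j\le1$, the quantity
\[
\sum_{j<i}\varphi_js_j\zeta_{Q_j}+\sum_{j\ge i}\varphi_j\nu_jI_j/s_j+N\Big(0,\,1-\sum_{j\ge i}\varphi_j^2\nu_j\Big)
\]
simulates the answer exactly. By data processing, it suffices to bound the divergence in the new experiment.

\emph{The clocks.} If a node is undisclosed before a query through one of its children, its clock advances at least eight times as much as the child's. By induction, the children of an undisclosed node have at most one eighth of its clock, and are themselves undisclosed. So only undisclosed nodes advance. Each advance is at most 2, and so every clock stays at most 3. After a query, $v_{Q_j}\le3\cdot8^{-(j-i)}$ for $j\ge i$.

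Write $s_Q,r_Q,u_Q$ for the values at the level of $Q$. One query raises $\sum_Qv_Q^2/s_Q^2$ by at most $\sum_{j\ge i}6\cdot8^{-(j-i)}/\nu_j\le16$. The final clocks therefore satisfy
\begin{equation}\label{eq:clock}
\sum_Qv_Q^2/s_Q^2\le16n .
\end{equation}

\emph{One node.} Given $\zeta$, the likelihood depends on $\zeta$ only through the product of the factors $\exp\{\zeta_QB_Q(v_Q)-\zeta_Q^2v_Q/2\}$ and the indicators of agreement with the disclosed values. Both priors are products. Hence the log-likelihood ratio of $\mathbb P_0$ to $\mathbb P_1$ is a sum with one term for each node.

Fix $Q$, and condition on the other nodes' variables and on all auxiliary randomness. The final clock $v=v_Q$ is then a stopping time for $B_Q$, because $\zeta_Q$ is shown only after that clock has stopped. The conditional mean of the term for $Q$ is the divergence in the following one-node experiment: observe $B_Q$ until time $v$, and observe $\zeta_Q$ if $v\ge1$.

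Let $\E^\circ$ be the conditional expectation when also $\zeta_Q=0$. Put $U=e^{-v/2}\cosh B_Q(v)$ and $r'=r_Q+u_Q\le1/2$. The divergence is at most the chi-squared divergence, which equals
\[
u_Q^2\,\E^\circ\Big[\frac{(U-1)^2\one\{v<1\}}{1-r'+r'U}+\frac{\one\{v\ge1\}}{1-r'}+\frac{U\one\{v\ge1\}}{r'}\Big].
\]
Since $U\le2+(U-1)^2$ and $\one\{v\ge1\}\le v^2$, this is at most $C(u_Q^2/r_Q)\,\E^\circ[(U-1)^2+v^2]$.

We use the Burkholder--Davis--Gundy inequality with its sharp order of growth \citep{Davis,CK}. It states that $\E W(v)^{2p}\le(Cp)^p\,\E v^p$ for every bounded stopping time $v$ and every integer $p\ge1$. We also have $|U-1|\le\cosh B_Q(v)-1+v/2$ and $(\cosh x-1)^2\le\sum_{p\ge2}(2x)^{2p}/(2p)!$. As $v\le3$,
\[
\E^\circ(U-1)^2\le\Big(\frac12+2\sum_{p\ge2}\frac{(4Cp)^p3^{p-2}}{(2p)!}\Big)\E^\circ v^2\le C\,\E^\circ v^2 .
\]
Under prior 0, $\zeta_Q=0$ with probability at least $3/4$, independently of the conditioning variables. The term for $Q$ thus has mean at most $C(u_Q^2/r_Q)\E_0v_Q^2$. Summing over $Q$ and applying \eqref{eq:clock} completes the proof.
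\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
\emph{Upper bound.} Audit a random $Z$. Let $S=\sum_{b:2^b\le\bar J}\sqrt{2^bm_b}\ge1$ and $y_j=\E\hat G_j^2/\pi_j$. Since $\pi_j/\pi_i\le4^{-(j-i)}$ for $j\ge i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\E R^2=\sum_{i,j}\frac{\E\hat G_i\hat G_j}{\pi_{\min(i,j)}}\le\sum_{i,j}2^{-|i-j|}\sqrt{y_iy_j}\le3\sum_jy_j .
\end{equation}
Assumption~\ref{as:margin} gives $\E\min\{1,4^{-J}\Delta^{-2}\}\le M(2^{-J/2})+2^{-J}$. Also $e^{-\lambda J/6}\le e^{-\lambda/12}2^{-J}$. Let $\phi$ be the probability that $\hat\delta(Z)$ is suboptimal. Averaging \eqref{eq:var} over $Z$ with $J=2^b$ yields
\begin{equation}\label{eq:block}
\sum_{2^b\le j<2^{b+1}}y_j\le C\sqrt{2^b/m_b}\,\big\{\min(\phi,m_b)+e^{-\lambda/12}m_b\big\}.
\end{equation}
Hence $\E R^2\le CS$. By \eqref{eq:cost}, an audit uses $\sum_j\pi_j\E T_j\le C\lambda KS$ outcomes in expectation.

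Take $\lambda=20$ and $\bar J=J_n$. For $b\ge2$, monotonicity gives
\[
\sqrt{2^bM(2^{-2^{b-1}})}\le C\sum_{2^{b-2}<j\le2^{b-1}}\sqrt{M(2^{-j})/j}.
\]
Since $\Gamma_n\ge1$, it follows that $S\le C\Gamma_n$. Add to $R$ one outcome under $\hat\delta$, and average $m=\lfloor cn/(KS)\rfloor$ independent copies, aborting if the budget $n$ runs out. For small $c$, Markov's inequality bounds the probability of aborting by $\alpha/2$. The unaborted average has variance at most $CS/m\le CS^2K/n$. By \eqref{eq:decomp} and \eqref{eq:bias}, its bias is at most $2\sqrt{K/n}$ in absolute value. Chebyshev's inequality gives the claim. If $m=0$, then $n/K$ is bounded, because $S\le C\sqrt{J_n}$. In that case the interval $[-1,1]$ suffices.

\emph{Two priors.} Let $Z$ be uniform and the noise standard normal. Take nested finite partitions of $[0,1]^d$, and write $Q_j(z)$ for the cell of $z$ at level $j$. For functions $\varphi_j$ with values in $[0,1]$ and amplitudes $s_j$ as in Proposition~\ref{prop:info}, set
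\begin{equation}\label{eq:prior}
\gamma_k(z)=\sum_js_j\varphi_j(z)\,\zeta_{k,Q_j(z)} .
\end{equation}
Given $p_j\ge0$ with $\sum_jp_j=1/4$ and a small $\epsilon>0$, put
\[
q_j=\min\Big\{p_j,\ \frac{\epsilon}{s_j}\sqrt{\frac{Kp_j}n}\Big\},\qquad r_j=\frac{p_j}K,\qquad u_j=\frac{q_j}K .
\]
Every outcome is a query, so Proposition~\ref{prop:info} gives $\mathrm{KL}\le C\epsilon^2$ for every design. By Pinsker's inequality we can fix $\epsilon\le1/24$, depending only on $\alpha$, so that the total variation distance is at most $(1-2\alpha)/2$.

We next compare the prior means of $\gamma^*(z)$. Raise the probabilities of being nonzero one variable at a time. For a variable at level $j$, the derivative of the mean is the expected value of half the second difference of $\gamma^*(z)$ over the values $-1,0,1$ of that variable. Half the second difference is nonnegative by convexity. It equals $s_j\varphi_j(z)/2$ when all other variables at $z$ vanish. That event has probability at least $1-2\sum_jp_j=1/2$. Therefore
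\begin{equation}\label{eq:sep}
\E_1\theta-\E_0\theta\ge\frac14\sum_js_jq_j\int\varphi_j(z)\,dz .
\end{equation}
Suppose that, with probability tending to one under each prior, the population lies in the class and $\theta$ is within a quarter of the separation of its prior mean. An honest interval with half-length below a quarter of the separation would then give a test with total error at most $2\alpha+o(1)$. This contradicts the total variation bound. So $\ell_n$ is at least a quarter of the right side of \eqref{eq:sep}.

\emph{Choice of the priors.} Let $B$ be the largest integer with $2^B\le\lceil J_n/2\rceil$. Use the levels $j=1,\dots,2^B$, with $s_j=4^{-j}$ and $\varphi_j\equiv1$. At every level use the same partition into $N_0$ cells of equal volume. Put $\mu_b=M(4^{-2^b-1})$ for $0\le b\le B$ and $\mu_{B+1}=0$, so that $\mu_0=1$. Define $p_j$ by spreading the mass $(\mu_b-\mu_{b+1})/4$ evenly over the integers $2^{b-1}<j\le2^b$. Then $\sum_jp_j=1/4$ and $4\sum_{i\ge j}p_i\le M(4^{-j-1})$.

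If two treatments first differ at level $i$, their means differ by at least $s_i/3$. So a cell with $\Delta\le t$ has a nonzero variable at some level with $s_i\le3t$. Let $j$ be the first level with $s_j\le3t$. Under either prior, such a cell has probability at most $2\sum_{i\ge j}p_i\le M(t)/2$. The cells are i.i.d.\ and have finitely many configurations. Let $N_0\to\infty$ with $n$ fixed. By the law of large numbers, the population lies in $\mathcal P(M)$ with probability tending to one, and $\theta$ concentrates at its prior mean.

It remains to bound \eqref{eq:sep} from below. The smallest amplitude is at least $\sqrt{K/n}/4$. The levels with $q_j=p_j$ have $\sqrt{p_j}\le\epsilon\sqrt{K/n}/s_j$, and so contribute at most $6\epsilon\le1/4$ to $\sum_j\sqrt{p_j}$. That sum is at least $1/2$. Hence
\[
\sum_js_jq_j\ge\frac\epsilon2\sqrt{\frac Kn}\sum_j\sqrt{p_j}.
\]
Using $\sqrt{\mu_b}\le\sum_{b'\ge b}\sqrt{\mu_{b'}-\mu_{b'+1}}$ and summing a geometric series,
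\[
\sum_j\sqrt{p_j}\ge c\sum_{b\le B}\sqrt{2^b(\mu_b-\mu_{b+1})}\ge c\sum_{b\le B}\sqrt{2^b\mu_b}.
\]
Finally, $J_n<2^{B+2}$, and $M(2^{-j})\le\mu_b$ for $j\ge2^{b+2}$. Grouping the terms of $\Gamma_n$ into dyadic blocks gives $\Gamma_n\le3+2\sum_{b\le B}\sqrt{2^b\mu_b}\le5\sum_{b\le B}\sqrt{2^b\mu_b}$.
\end{proof}

\subsection{Theorem \ref{thm:dml}}

\begin{proof}
(a) Condition \eqref{eq:sum} makes $S$ finite for $\bar J=\infty$. Apply \eqref{eq:second} and \eqref{eq:block} to the terms of \eqref{eq:R} with $j>J$. Their sum tends to zero in $L_2$ as $J\to\infty$, uniformly over populations and first stages. Together with \eqref{eq:bias}, this shows that $\E R$ is the second term of \eqref{eq:decomp}. The first term is $\E\psi_1$, so $\hat\theta$ is unbiased.

For fixed $J$, the sum of the terms with $j\le J$ has a uniformly bounded third absolute moment, by Assumption~\ref{as:clt}. Hence the variables $R^2$ are uniformly integrable. So are the variables $\psi_1^2$, and $\Var(\psi_1)\ge c_0$. Along any sequence of populations and first stages, the Lindeberg condition therefore holds and both sample variances are consistent. This proves (a), and gives
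\[
n\,\mathrm{se}^2=\Var(\psi_1)+\Var(R)/\varrho+o_p(1).
\]

(b) The rule $\hat\delta$ errs at $z$ only if $\max_k|\hat\gamma_k(z)-\gamma_k(z)|\ge\Delta(z)/2$. Since $\Delta>0$, consistency implies $\phi\to_p0$. By \eqref{eq:second}, \eqref{eq:block} and dominated convergence,
\[
\E R^2\le Ce^{-\lambda/12}S+o_p(1).
\]
Take $\varrho=\varepsilon/(C\lambda KS)$, so that the audits use at most $\varepsilon n$ outcomes in expectation. Then
\[
\Var(R)/\varrho\le C\lambda e^{-\lambda/12}KS^2/\varepsilon+o_p(1).
\]
The first term is at most $\varepsilon$ for large $\lambda$. If the optimum is unique, $\psi_1$ converges in $L_2$, in probability over the first stage, to the score built from $\gamma$ and $\delta^*$. That score has variance $V$.
\end{proof}

\subsection{Theorem \ref{thm:frame}}

\begin{proof}
Constants may now depend on $\alpha,\beta,d,K,\eta$. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support inside $(0,1)^d$.

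\emph{Free choice of covariates.} The upper bound in \eqref{eq:smooth} follows from Theorem~\ref{thm:main}. For the lower bound, fix an integer $b\ge\beta+1$, and put
\[
j_0=\Big\lceil\frac{\log_2n}{2b+d}\Big\rceil,\qquad j_1=\Big\lfloor\frac{\log_2(\sqrt n/\log n)}b\Big\rfloor,\qquad H=j_1-j_0\asymp\log n .
\]
Use \eqref{eq:prior} with the levels $j_0<j\le j_1$, dyadic cubes of side $2^{-j}$, $s_j=2^{-bj}$ and $p_j=1/(4H)$. On each cube let $\varphi_j$ be a rescaled copy of $\varphi$.

The $C^{b-1}$ norm of $\gamma_k$ is at most $C\sum_{j>j_0}2^{-j}\to0$. So every realization lies in $\mathcal H(\beta)$ for large $n$. Since $s_j\ge\log n/\sqrt n$, we have $s_jq_j=\epsilon\sqrt{Kp_j/n}$ for large $n$. The separation \eqref{eq:sep} is then at least $c\sqrt{H/n}$. Changing one variable at level $j$ moves $\theta$ by at most $2s_j2^{-jd}$. By the Efron--Stein inequality, each prior variance of $\theta$ is at most
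\[
C\sum_{j>j_0}2^{-j(2b+d)}\le C/n=o(H/n).
\]
The argument following \eqref{eq:sep} gives the lower bound in \eqref{eq:smooth}. Designs that use a list of candidates are special cases, so this is also the first lower bound in \eqref{eq:frame}.

\emph{Upper bound with a list.} Let $n'=\min\{n,\lfloor N(\log N/N)^{d/(2\beta+d)}\rfloor\}$. Partition $[0,1]^d$ into cubes of side $h$, where $1/h=\lfloor(N/(4n'))^{1/d}\rfloor$. On each cube, let $\mathcal K(z,z')$ be the kernel of the orthogonal projection onto polynomials of degree at most $\lfloor\beta\rfloor$, under the uniform probability on that cube. By scaling, $|\mathcal K|\le C$. By Taylor's theorem, the projection $\tilde\gamma_k$ of $\gamma_k$ satisfies $\|\tilde\gamma_k-\gamma_k\|_\infty\le Ch^\beta$.

Run the design of Theorem~\ref{thm:main} with $M\equiv1$ and budget $n'$, generating the audited values uniformly and independently of the list. When it requests an outcome at $(z,k)$, enroll the next unused candidate $Z'$ in the cube of $z$. Assign treatment $k$, and return $\mathcal K(z,Z')Y$.

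Given their cube memberships, the candidates are independent and uniform within their cubes. The returned values are thus fresh draws with mean $\tilde\gamma_k(z)$ and bounded second moment. They satisfy Assumption~\ref{as:mom} after division by a constant. At most $n'$ cubes are visited, and each contains at least $4n'$ candidates in expectation. By the Chernoff bound, some visited cube has fewer than $n'$ candidates with probability at most $n'e^{-n'}$. Theorem~\ref{thm:main} at level $\alpha/2$ now gives
\[
\ell_{n,N}\le C\sqrt{\log n'/n'}+C(n'/N)^{\beta/d},
\]
which implies the upper bound in \eqref{eq:frame}.

\emph{Lower bound in $N$.} We may assume $\eta<2\beta/d$. Let $1/h=\lceil N^{(1+\eta)/(2\beta+d)}\rceil$, so that $Nh^d$ grows like a power of $N$. Fix an integer $p>2/\eta$. The function $\max(x,0)$ is not a polynomial on $[-1,1]$. Hence there are two distributions on $[-1,1]$ that share their first $p$ moments and give it different means.

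Draw $\xi_Q$ independently from one of these distributions for each cube $Q$ of side $h$. Set $\gamma_1=ch^\beta\sum_Q\xi_Q\varphi_Q$, where $\varphi_Q$ is $\varphi$ rescaled to $Q$. Set the other regressions to zero, and use standard normal noise. For small $c$ these populations lie in $\mathcal H(\beta)$. Under the two priors, $\theta/h^\beta$ concentrates at two different constants.

Reveal the outcomes of all $N$ candidates under all treatments. With probability tending to one, every cube contains at most $2Nh^d$ candidates. Given such covariates, the data reduce by sufficiency to independent variables $N(t_Q\xi_Q,1)$ with $t_Q^2\le CNh^{2\beta+d}\le CN^{-\eta}$. Expand the shifted normal density to order $p$ in $L_1$. The matching moments cancel, so the two mixtures for one cube are within $Ct_Q^{p+1}$ in total variation. There are at most $N$ cubes, and the total distance is $O(N^{1-\eta(p+1)/2})=o(1)$. The same testing argument gives $\ell_{n,N}\ge ch^\beta\ge cN^{-\beta/(2\beta+d)-\eta}$.
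\end{proof}

\end{document}
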